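\documentclass[10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\GG}{\mathbf{G}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Ergodicity and Lyapunov spectrum of escaping streamlines in steady random flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A particle is carried by a smooth, time-independent, incompressible random field in dimension $d\ge3$. The field is homogeneous and ergodic, obeys a moment bound, and has a law which is quasi-invariant under a dense set of compactly supported perturbations. This covers a large class of non-analytic Gaussian fields of arbitrary strength. It is proved that the streamlines which escape to infinity, whenever they have positive probability, form a single ergodic component. On this component the motion has the Kolmogorov mixing property and the transverse Lyapunov spectrum is simple. The probability is positive as soon as the mean flow is nonzero, and for $d=3$ the component coexists with invariant tori. For a uniform flow with weak isotropic disorder of finite range, the infinite-time spectrum and the finite-time statistics are shown to agree, to leading order, with those of a white-noise product in $\mathrm{SL}(d-1,\R)$.
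\end{abstract}

\section{Introduction}

The instability of a trajectory $\gamma(t)$ of an autonomous system
\begin{equation}\label{ode}
\dot x=F(x)
\end{equation}
is measured by the Lyapunov exponents of the linearized equation
\begin{equation}\label{lin}
\dot g=\nabla F(\gamma(t))\,g,\qquad g(0)=I .
\end{equation}
Most analytic work on these exponents begins by replacing $\nabla F(\gamma(t))$ with a random process of short memory. For Gaussian white noise compatible with a semisimple group structure, Gamba \cite{gamba} solved the resulting model by means of the Iwasawa decomposition (see \cite{lejan,gk} for earlier cases). The finite-time exponents are Gaussian, their means are separated by explicit gaps, and the shear part of $g(t)$ freezes exponentially fast.

This replacement presupposes three properties of the deterministic system: \emph{i)} the trajectories of interest share one statistical behavior, that is, they fill a single ergodic component; \emph{ii)} on that component the motion forgets its past; \emph{iii)} the exponents are distinct. A smooth conservative system typically has invariant tori, so that these properties can hold only on a part of phase space, the ``chaotic sea''. Establishing them in such a mixed phase space is notoriously difficult.

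The question is particularly natural when $F$ is one frozen realization of a homogeneous, divergence-free random field. In plasma physics (\ref{ode}) then describes magnetic field lines, whose exponential separation enters the Rechester--Rosenbluth theory of heat transport \cite{rr}. In hydrodynamics it is a kinematic model of steady flow through a disordered medium \cite{lmt}.

It has been known since Lumley \cite{lumley,zirbel} that the field seen from the moving particle is a stationary process. This does not say what its ergodic components are. Kesten and Papanicolaou \cite{kp} proved a diffusion limit for a uniform flow with disorder of size $\epsilon\to0$, on times of order $\epsilon^{-2}$. Enciso, Peralta-Salas and Romaniega \cite{epr} showed that random Beltrami fields contain both invariant tori and horseshoes, but horseshoes have zero volume. Theorems on positive exponents and ergodicity are available when fresh randomness is injected as time goes on \cite{bax,bbp,ddz}. The standard criteria for simplicity of the spectrum likewise ask for independence, or for some weakened form of independence between past and future \cite{gm,av07,bf}. In (\ref{ode}) there is no noise in time, and a trajectory may turn back, revisit a region many times, or linger near a torus.

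The purpose of this work is to prove \emph{i)}--\emph{iii)} for the set of all streamlines that escape to infinity in both time directions. The dimension is at least three. Besides homogeneity, ergodicity and a moment bound, the only assumption is that sufficiently many compactly supported changes of $F$ preserve the null sets of its law. No small parameter and no rate of decay of correlations is needed. If the escaping streamlines have positive probability, which is always the case when the mean flow $u$ is nonzero, then \emph{they form one ergodic component, and the motion on it is a Kolmogorov system} (Theorem \ref{t1}). In particular, if they occupy a fraction $q$ of space, almost all of them travel with the same asymptotic velocity $u/q$. For $d=3$ one always has $q<1$. On this component the transverse Lyapunov spectrum is simple and the shear freezes (Theorem \ref{t2}). Finally, for weak isotropic disorder of finite range, the formul\ae\ of \cite{gamba} are derived from (\ref{ode}). For the spectrum, the limit $t\to\infty$ is taken before the limit $\epsilon\to0$ (Theorem \ref{t3}).

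The mechanism is a surgery on streamlines. In dimension $d\ge3$, a compactly supported change of the field can join the past of one escaping streamline to the future of any other. A quantity which can be read both from the past and from the future must therefore be constant. This combines Hopf's comparison of past and future \cite{hopf} with the local modifications used for uniqueness and indistinguishability of percolation clusters \cite{bk,ls}. A second surgery, in the spirit of Franks' lemma \cite{franks}, keeps past and future fixed and changes the transfer matrix between them. Together with Ledrappier's invariance principle \cite{led}, it excludes multiple exponents.

Several questions are left open. I do not prove that escape has positive probability when $u=0$. I do not describe the dynamics of the remaining streamlines, or give a rate of mixing. Real-analytic fields, including Beltrami fields, admit no compactly supported modification and are not covered.

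Sec.~\ref{s2} contains the definitions and the statements. The two surgeries are constructed in Sec.~\ref{s3} and applied in Secs.~\ref{s4} and \ref{s5}. Weak disorder is treated in Sec.~\ref{s6}, and Gaussian examples in Sec.~\ref{s7}. The results quoted from ergodic theory are collected in the Appendix.

\section{Steady random flows}\label{s2}

Throughout, $d=n+1\ge3$, and coordinates are numbered from $0$ to $n$. Let $\Omega$ be the space of divergence-free $C^\infty$ fields on $\R^d$, with the topology of locally uniform convergence of all derivatives. Put $\tau_xF=F(x+\cdot)$. Given a Borel probability $\PP$ on $\Omega$, let $\mathcal H$ be the vector space of compactly supported $h\in\Omega$ such that, for every real $s$, the law of $F+sh$ is equivalent to $\PP$. The hypotheses are the following.

\begin{itemize}
\item[(H1)] $\PP$ is invariant and ergodic under the translations $\tau_x$, and
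$\EE\sup_{|x|\le1}\big(|F(x)|^d+|\nabla F(x)|\big)<\infty$.
\item[(H2)] If $h\in\Omega$ has compact support in an open set $O$, then $h$ is a limit of elements of $\mathcal H$ supported in $O$.
\end{itemize}

By (H1) and the Borel--Cantelli lemma, $F$ almost surely grows at most linearly. Only such fields will be considered; their class is stable under translations and compactly supported changes. The flow $\varphi_t$ of (\ref{ode}) then exists for all times and preserves volume. Put
\[
\gamma(t)=\gamma_F(t)=\varphi_t(0),\qquad T_tF=\tau_{\gamma(t)}F,\qquad u=\EE F(0).
\]
The flow $T_t$ describes the field seen from the particle, and it preserves $\PP$ \cite{lumley}. Indeed, for $f,\chi\ge0$ with $\int\chi=1$,
\[
\EE f(T_tF)=\EE\!\int\!\chi(x)f(\tau_{\varphi_t(x)}F)\,\dd x
=\EE\!\int\!\chi(\varphi_{-t}(y))f(\tau_yF)\,\dd y
=\EE\!\int\!\chi(y+\gamma(-t))f(F)\,\dd y=\EE f .
\]
The \emph{sea} is the $T_t$-invariant event
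\[
S=\{F:\ |\gamma_F(t)|\to\infty\ \text{as}\ t\to+\infty\ \text{and as}\ t\to-\infty\}.
\]
In a typical realization, the points whose streamlines escape form the set $\Sigma(F)=\{x:\tau_xF\in S\}$, of density $\PP(S)$. By Fubini's theorem, an almost sure statement about $\gamma$ holds, in almost every realization, for the streamline through almost every point.

\begin{theorem}\label{t1}
Let $d\ge3$ and assume \textup{(H1), (H2)}.
\begin{itemize}
\item[(a)] If $\PP(S)>0$, then $T_1$ is a Kolmogorov automorphism for the measure $\PP(\,\cdot\mid S)$. In particular the flow $T_t$ on $S$ is ergodic and mixing of all orders.
\item[(b)] If $u\ne0$, then $\PP(S)\ge|u|^2/\EE|F(0)|^2>0$. Almost surely, as $t\to\pm\infty$, the ratio $\gamma(t)/t$ tends to $u/\PP(S)$ on $S$ and to $0$ outside $S$.
\item[(c)] If $d=3$, then $F$ almost surely has invariant tori, and $\PP(S)<1$.
\end{itemize}
\end{theorem}

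The matrix $g(t)$ sends $F(0)$ to $F(\gamma(t))$. When $F(0)\neq0$, it therefore induces the \emph{transverse} evolution operator
\[
A_t(F):N(F)\to N(T_tF),\qquad N(F)=\R^d/\R F(0)\simeq F(0)^\perp .
\]
One has $\|A_t^{\pm1}\|\le\exp\int_0^t|\nabla F(\gamma(s))|\,\dd s$, so that Oseledec's theorem defines exponents $\lambda_1\ge\dots\ge\lambda_n$. The exponent along the flow vanishes, because $\log|F(\gamma(1))|-\log|F(0)|$ is an integrable coboundary. Hence $\sum\lambda_k=0$, and the exponents of $g(t)$ are the $\lambda_k$ together with one zero.

Once an orthonormal basis of $N(F)$ is chosen, Gram--Schmidt orthogonalization gives the Iwasawa decomposition
\begin{equation}\label{iwa}
A_t=\mathsf k(t)\,\mathrm e^{a(t)}\,\mathsf n(t),\qquad a(t)=\mathrm{diag}(a_1(t),\dots,a_n(t)).
\end{equation}
Here $\mathsf k$ is an isometry, and the shear $\mathsf n$ is upper triangular with unit diagonal. The $a_k(t)/t$ are the finite-time exponents.

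\begin{theorem}\label{t2}
Let $d\ge3$, and assume \textup{(H1), (H2)} and $\PP(S)>0$. On $S$ the transverse exponents are almost surely constant, and
\[
\lambda_1>\lambda_2>\dots>\lambda_n .
\]
For almost every $F\in S$ and almost every initial basis, $a_k(t)/t\to\lambda_k$, and $\mathsf n(t)$ has a limit $\mathsf n(\infty)$ with
\[
\limsup_{t\to\infty}\frac1t\log\|\mathsf n(t)-\mathsf n(\infty)\|\le-\min_k(\lambda_k-\lambda_{k+1}).
\]
\end{theorem}

For the last statement let $F=e_0+\epsilon V$, where $e_0$ is the first coordinate vector. The field $V$ satisfies (H1), (H2) and the following condition.

\begin{itemize}
\item[(H3)] The law of $V$ is invariant under $V\mapsto OV(O^{-1}\cdot)$ for all $O\in\mathrm O(d)$; in particular $V$ is centered. The restrictions of $V$ to two sets at distance greater than $1$ are independent. The $C^3$ norm of $V$ on the unit ball has finite moments of all orders.
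\end{itemize}
Put
\begin{equation}\label{const}
\sigma^2=\frac n{n-1}\int_{\R}\EE\big[\partial_1V_1(te_0)\,\partial_1V_1(0)\big]\dd t,\qquad
\rho_k=\frac{n+1-2k}2,\qquad \Gamma_{kl}=\delta_{kl}-\frac1n .
\end{equation}

\begin{theorem}\label{t3}
Let $d\ge3$ and $F=e_0+\epsilon V$, where $V$ satisfies \textup{(H1)--(H3)}. As $\epsilon\to0$, one has $1-\PP(S)=O(\epsilon^p)$ for every $p$, and the exponents on $S$ satisfy
\begin{equation}\label{spec}
\lambda_k=\epsilon^2\sigma^2\rho_k+O(\epsilon^3).
\end{equation}
Let the initial basis in \textup{(\ref{iwa})} be any measurable function of $F(0)$. If $t=t(\epsilon)$ satisfies $\liminf\epsilon^2t>0$ and $\epsilon^4t\to0$, then
\[
\left(\frac{a_k(t)-\epsilon^2\sigma^2\rho_k\,t}{\epsilon\sqrt t}\right)_{1\le k\le n}
\]
converges in law to a centered Gaussian vector with covariance $\sigma^2\Gamma$.
\end{theorem}

These are the mean and covariance found in \cite[Sec.~7]{gamba} for $\mathsf{sl}(n,\R)$, with the parameter $1/(2n(\mu-\nu))$ of that paper equal to $\epsilon^2\sigma^2$.

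\section{Deformation of the trajectories}\label{s3}

It is convenient to work with countably many perturbations. For each finite union $O$ of rational open balls, choose a countable dense subset of $\{h\in\mathcal H:\supp h\subset O\}$. Let $\mathcal H_0$ be the union of these subsets. Then (H2) remains true with $\mathcal H_0$ in place of $\mathcal H$.

A \emph{family} is a finite list $\hh=(h_1,\dots,h_m)$ of elements of $\mathcal H_0$. I write $\supp\hh$ for the union of their supports, and
\[
F_\theta=F+\sum_i\theta_ih_i,\qquad\theta\in\R^m .
\]
Since $F_\theta$ has a law equivalent to $\PP$ for every $\theta$, Fubini's theorem gives two facts.
\begin{itemize}
\item[(F1)] If $\PP(\mathcal N)=0$, then for almost every $F$ and every family, $F_\theta\notin\mathcal N$ for almost every $\theta$.
\item[(F2)] If $\PP(B)>0$, then for every family there is an $F$ such that $\{\theta:F_\theta\in B\}$ has positive Lebesgue measure.
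\end{itemize}
For instance, (F2) applied to one field with $h(0)\ne0$ shows that $F(0)\neq0$ almost surely.

\begin{lemma}\label{arc}
Let $c:[0,1]\to\R^d$ be a smooth embedding, and let $w:[0,1]\to\R^d$ be smooth with support in $(0,1)$. There is an $h\in\Omega$, supported in any prescribed neighborhood of $c(\supp w)$, such that $h(c(t))=w(t)$ for all $t$.
\end{lemma}

\begin{proof}
Take tubular coordinates $(t,z)\in\R\times\R^n$ in which $c(t)=(t,0)$. If the volume element is $\varrho\,\dd t\,\dd z$, replace $z_1$ by $\int_0^{z_1}\varrho\,\dd z_1$. The new coordinates preserve volume, so the construction can be carried out in them.

Let $\chi(z)$ be a cutoff with small support, equal to $1$ near $0$. For each $i\in\{0,\dots,n\}$ choose $j\in\{1,\dots,n\}$ different from $i$; this is possible because $n\ge2$. With $\psi=w_i(t)z_j\chi(z)$ and $\partial_0=\partial_t$, the field $(\partial_j\psi)e_i-(\partial_i\psi)e_j$ is divergence-free, and it equals $w_i(t)e_i$ at $z=0$. Sum these fields over $i$.
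\end{proof}

The first surgery joins two streamlines. Note that an escaping streamline is a properly embedded line. Given $F$ and a family, define the smooth \emph{endpoint map}
\[
\zeta(\theta)=\gamma_{F_\theta}(1).
\]
A point $\theta$ is \emph{regular} if $D\zeta(\theta)$ is onto.

\begin{lemma}\label{splice}
Let $F\in S$, and let $y\in\Sigma(F)$ lie off the streamline $\gamma$. There is a family whose support does not meet
\[
L=\{\gamma(t):t\le0\}\cup\{\varphi_t(y):t\ge0\},
\]
and for which $y=\zeta(\theta)$ at some regular point $\theta$.
\end{lemma}

\begin{proof}
The set $L$ is closed, and is the union of two disjoint embedded rays. Choose a smooth path $c:[0,1]\to\R^d$ with $c(t)=\gamma(t)$ near $t=0$ and $c(t)=\varphi_{t-1}(y)$ near $t=1$. Since $d\ge3$, a generic perturbation away from the ends makes $c$ an embedding with $c((0,1))\cap L=\emptyset$.

The function $w=\dot c-F(c)$ vanishes near both ends. Lemma \ref{arc} gives a field $h_*$, supported off $L$, such that $c$ is a trajectory of $F+h_*$. Let $g_*(t)$ be the linearized flow of $F+h_*$ along $c$. The first variation of the endpoint under a further perturbation $h$ is
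\[
\int_0^1g_*(1)g_*(t)^{-1}h(c(t))\,\dd t .
\]
Take a smooth $b$ supported in $(0,1)$ with $\int b=1$. By Lemma \ref{arc} there are $h_0,\dots,h_n$, supported off $L$, with $h_i(c(t))=b(t)g_*(t)g_*(1)^{-1}e_i$. The endpoint for the field $F+h_*+\sum\theta_ih_i$ equals $y$ at $\theta=0$, and its derivative there is the identity.

Now replace $h_*,h_0,\dots,h_n$ by nearby elements of $\mathcal H_0$, supported in a fixed bounded set disjoint from $L$. The endpoint changes little in $C^1$ as a function of $\theta$ near $0$. By the inverse function theorem it still takes the value $y$ at a regular point. These $d+1$ fields form the required family.
\end{proof}

The second surgery acts on the transfer matrix. For $F\in S$ put
\[
L_F=\{\gamma_F(t):t\le0\ \text{or}\ t\ge1\}.
\]
Suppose $0\notin\supp\hh$ and $F(0)\ne0$. Let $\mathcal E$ be the manifold of pairs $(y,[A])$, where $y\notin\supp\hh$, $F(y)\neq0$, and $[A]$ is an isomorphism $\R^d/\R F(0)\to\R^d/\R F(y)$ taken up to a nonzero scalar. This manifold does not change when $F$ is replaced by $F_\theta$. On the open set where $\zeta(\theta)\notin\supp\hh$ there is a smooth map
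\[
\Phi_F(\theta)=\big(\zeta(\theta),[A_1(F_\theta)]\big)\in\mathcal E .
\]

\begin{lemma}\label{franks}
For every $F\in S$ there is a family such that $\supp\hh\cap L_F=\emptyset$ and $\Phi_F$ is a submersion at $\theta=0$.
\end{lemma}

\begin{proof}
Use flow-box coordinates $(t,z)$ on a neighborhood of $\gamma([0,1])$, so that $F=\partial_t$ and $\gamma(t)=(t,0)$. The density of the volume does not depend on $t$. The change of $z_1$ used in Lemma \ref{arc} therefore makes the coordinates volume preserving and keeps $F=\partial_t$.

In these coordinates both quotient spaces are $\R^n$, and $A_1(F)=I$. For a perturbation $h=(h^0,h^\perp)$ supported in $0<t<1$, the first variations are
\[
\delta\zeta=\int_0^1h(t,0)\,\dd t,\qquad \delta A_1=\int_0^1\partial_zh^\perp(t,0)\,\dd t .
\]
By Lemma \ref{arc}, $\delta\zeta$ can be any vector. Given a traceless $n\times n$ matrix $M$, take $b$ and $\chi$ as above and set
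\[
h^0=0,\qquad h^\perp_i=\frac{b(t)}n\sum_{j=1}^n\partial_j\Big[\chi(z)\big((Mz)_iz_j-(Mz)_jz_i\big)\Big].
\]
This field is divergence-free by antisymmetry, and $h^\perp=b(t)Mz$ near $z=0$. It gives $\delta\zeta=0$ and $\delta A_1=M$.

Thus finitely many fields, supported off $L_F$, have variations that span the tangent space of $\mathcal E$. The same is true of nearby elements of $\mathcal H_0$ supported off $L_F$.
\end{proof}

\section{Decomposition of the invariant measure}\label{s4}

\paragraph*{Proof of Theorem \ref{t1}(a).}
Fix an integer $R$, and let $Y_t(F)$ be the restriction of $T_tF$ to the ball of radius $R$ about the origin. This process records the field in a tube around the streamline. The invariant $\sigma$-algebras $\mathcal B_R=\sigma(Y_t,\,t\in\R)$ increase to the whole Borel $\sigma$-algebra. By (A2) of the Appendix, it suffices to show that every set $B\subset S$ in the Pinsker algebra of the factor $\mathcal B_R$ is trivial for $\PP(\,\cdot\mid S)$.

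Apply (A1) to $T_1$ with $\sigma(Y_t,\,t\ge0)$, and to $T_{-1}$ with $\sigma(Y_t,\,t\le0)$. For each integer $j$, the indicator $f$ of $B$ agrees almost everywhere on $S$ with a function of $(Y_t)_{t\ge j}$, and also with a function of $(Y_t)_{t\le-j}$. Hence there is a null set $\mathcal N$ with the following property: for $F,F'\in S\setminus\mathcal N$,
\begin{equation}\label{tails}
\left.\begin{array}{l}
Y_t(F)=Y_t(F')\ \text{for all large }t,\ \text{or}\\
Y_{-t}(F)=Y_{-t}(F')\ \text{for all large }t
\end{array}\right\}\ \Longrightarrow\ f(F)=f(F').
\end{equation}

Fix $F\in S\setminus\mathcal N$ which satisfies the conclusion of (F1), and for which $\tau_xF\notin\mathcal N$ for almost every $x$. Almost every $F\in S$ qualifies. Call $y$ \emph{exceptional} for a family if $y$ has regular preimages under $\zeta$, and $F_\theta\in\mathcal N$ for all of them. The regular points are covered by countably many product charts in which $\zeta$ is a projection. In each chart, Fubini's theorem shows that almost every fiber contains a $\theta$ with $F_\theta\notin\mathcal N$. So the exceptional points of all the countably many families form a Lebesgue null set.

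It follows that almost every $y\in\Sigma(F)$ is exceptional for no family, lies off $\gamma$, and satisfies $\tau_xF\notin\mathcal N$ for $x=\varphi_{-1}(y)$. For such a $y$, take the family given by Lemma \ref{splice}. Since $y$ is not exceptional, there is a $\theta$ with $\zeta(\theta)=y$ and $F_\theta\notin\mathcal N$. The fields $F_\theta$ and $F$ coincide near $L$, so that
\[
\gamma_{F_\theta}(t)=\gamma_F(t)\quad(t\le0),\qquad
\gamma_{F_\theta}(t)=\varphi_t(x)\quad(t\ge1).
\]
In particular $F_\theta\in S$. Both rays eventually stay at distance greater than $R$ from $\supp\hh$. Hence $Y_{-t}(F_\theta)=Y_{-t}(F)$ and $Y_t(F_\theta)=Y_t(\tau_xF)$ for large $t$. Two applications of (\ref{tails}) give
\[
f(F)=f(F_\theta)=f(\tau_xF).
\]
The map $\varphi_{-1}$ preserves $\Sigma(F)$ and volume. Therefore $f(\tau_xF)=f(F)$ for almost every $x\in\Sigma(F)$.

Suppose that $B$ and $S\setminus B$ both had positive probability. By ergodicity of the translations, the set $\{x:\tau_xF\in S\setminus B\}$ would have positive volume for almost every $F$. For $F\in B$ this contradicts what has just been shown.\qed

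\paragraph*{Proof of Theorem \ref{t1}(b).}
One has $\gamma(t)=\int_0^t(T_sF)(0)\,\dd s$. By Birkhoff's theorem, $\gamma(t)/t$ has the same limit $v(F)$ as $t\to+\infty$ and as $t\to-\infty$, namely the conditional expectation of $F(0)$ given the $T_t$-invariant sets. If $v(F)\ne0$, then $F\in S$. So $v=0$ outside $S$, and
\[
u=\EE[v\,1_S]=\EE[F(0)\,1_S].
\]
The Cauchy--Schwarz inequality gives the lower bound on $\PP(S)$. By part (a), $v$ is constant on $S$, and hence equal to $u/\PP(S)$.\qed

\paragraph*{Proof of Theorem \ref{t1}(c).}
This is the support argument of \cite{epr}. Cutting off a vector potential shows that compactly supported fields are dense in $\Omega$. By (H2), $\mathcal H$ is dense as well. The support of $\PP$ is closed and invariant under addition of $\mathcal H$, so it is all of $\Omega$.

In volume-preserving coordinates $(t,z)$ around a circle, consider the field $\partial_t+|z|^2(z_1\partial_2-z_2\partial_1)$, multiplied by a cutoff depending only on $|z|$. It belongs to $\Omega$, and its Poincar\'e map near the circle is an integrable twist map. The Poincar\'e maps of nearby fields of $\Omega$ preserve the flux, and so have the intersection property. By Moser's twist theorem \cite{moser}, all fields in some nonempty open subset of $\Omega$ have an invariant torus. This subset has positive probability, and by ergodicity some translate of $F$ almost surely belongs to it. The open region enclosed by a torus is disjoint from $\Sigma(F)$, whence $\PP(S)<1$.\qed

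\section{Separation of the Lyapunov exponents}\label{s5}

This section proves Theorem \ref{t2}. The exponents are constant on $S$ by Theorem \ref{t1}. Put
\[
J_t=(F,\nabla F)(\gamma(t)),\qquad
\mathcal F^-=\sigma(J_t,\,t\le0),\qquad \mathcal F^+=\sigma(J_t,\,t\ge0).
\]
The operator $A_t$ is determined by $(J_s)_{0\le s\le t}$. The results of the Appendix will be applied to the factor of $S$ generated by $J$.

Suppose that some exponent $\lambda$ has multiplicity $r\ge2$, and let $E\subset N(F)$ be its Oseledec space. Let $E^>,E^\ge,E^\le,E^<$ be the sums of the Oseledec spaces whose exponents are $>\lambda$, $\ge\lambda$, $\le\lambda$, $<\lambda$. The first two are determined by backward growth rates, and are $\mathcal F^-$-measurable. The last two are $\mathcal F^+$-measurable. The space $E$ projects isomorphically and equivariantly onto each of
\[
\bar E^-=E^\ge/E^>,\qquad \bar E^+=E^\le/E^< .
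\]
By (A3) there is an invariant family of probability measures on the projective space of $E$. Let $m^\pm$ be its images on the projective spaces of $\bar E^\pm$.

In $\mathcal F^+$-measurable orthonormal bases, the cocycle induced on $\bar E^+$ is $\mathcal F^+$-measurable and log-integrable, and all its exponents equal $\lambda$. By Ledrappier's theorem (A4), $m^+$ is $\mathcal F^+$-measurable. Reversing time shows that $m^-$ is $\mathcal F^-$-measurable. Thus, on $S$ outside a null set $\mathcal N$,
\begin{equation}\label{data}
\begin{aligned}
D^-&=(E^>,E^\ge,m^-)(F)&&\text{is a fixed Borel function of }(J_t)_{t\le0},\\
D^+&=(E^<,E^\le,m^+)(T_1F)&&\text{is a fixed Borel function of }(J_t)_{t\ge1}.
\end{aligned}
\end{equation}

These data constrain the matrix that connects them. Let $D^-$ and $D^+$ be data of this type in $n$-dimensional spaces $N$ and $N'$. Consider the open set of isomorphisms $A:N\to N'$ such that
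\[
AE^>\oplus E^\le=AE^\ge\oplus E^<=N'.
\]
For such an $A$, the space $E^\ge\cap A^{-1}E^\le$ projects isomorphically onto $\bar E^-$, and its image under $A$ projects isomorphically onto $\bar E^+$. This defines an isomorphism $\bar A:\bar E^-\to\bar E^+$. Call $A$ \emph{compatible} with $(D^-,D^+)$ if it lies in this open set and $\bar Am^-=m^+$. The property depends only on $[A]$. After enlarging $\mathcal N$, invariance shows that $A_1(F)$ is compatible with the data (\ref{data}) for all $F\in S\setminus\mathcal N$.

\begin{lemma}\label{null}
For fixed data with $r\ge2$, the compatible classes $[A]$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
If $B\in\mathrm{GL}(N)$ preserves $E^>$ and $E^\ge$, and induces $\bar B$ on $\bar E^-$, then $\overline{AB}=\bar A\bar B$. Every element of $\mathrm{GL}(\bar E^-)$ arises in this way, so $A\mapsto\bar A$ is a submersion. The isomorphisms sending $m^-$ to $m^+$, if there are any, form a coset of the stabilizer of $m^-$. This stabilizer is a closed subgroup of $\mathrm{GL}(r,\R)$. It has positive codimension, because for $r\ge2$ the group $\mathrm{SL}(r,\R)$ preserves no probability measure on projective space. Finally, the preimage of a null set under a submersion is null.
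\end{proof}

For a family $\hh$, let $S_\hh$ be the Borel set of $F\in S$ for which $\hh$ satisfies the conclusion of Lemma \ref{franks}. These countably many sets cover $S$, so one of them has positive probability. By (F2) there is a field $F$ such that
\[
\Theta=\{\theta:F_\theta\in S_\hh\setminus\mathcal N\}
\]
has positive Lebesgue measure.

For $\theta\in\Theta$, the streamline of $F_\theta$ avoids $\supp\hh$ when $t\le0$ and when $t\ge1$. Its past is therefore the backward trajectory of $0$ under $F$. Its future is the forward trajectory of $\zeta(\theta)$ under $F$. By (\ref{data}), $D^-$ is the same for all $\theta\in\Theta$, while $D^+$ is a Borel function $D^+(y)$ of the endpoint $y=\zeta(\theta)$. Hence $\Phi_F(\Theta)$ is contained in
\[
\mathcal Z=\{(y,[A])\in\mathcal E:\ A\ \text{is compatible with}\ (D^-,D^+(y))\},
\]
where the fiber is taken to be empty if $D^+(y)$ is undefined. By Lemma \ref{null} and Fubini's theorem, $\mathcal Z$ is null. But $\Phi_F(\theta+\cdot)=\Phi_{F_\theta}$, so $\Phi_F$ is a submersion at every point of $\Theta$. It follows that $\Theta$ is null. This contradiction proves that the spectrum is simple.

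The assertions about (\ref{iwa}) now follow in the usual way. For almost every basis, the first $k$ vectors span a complement of the sum of the last $n-k$ Oseledec spaces, for every $k$. The corresponding $k$-volume grows at the rate $\lambda_1+\dots+\lambda_k$, so $a_k(t)/t\to\lambda_k$. For integer $j$ and $0\le s\le1$, one more Gram--Schmidt step gives
\[
\mathsf n(j+s)=\mathrm e^{-a(j)}\,\mathsf n_{j,s}\,\mathrm e^{a(j)}\,\mathsf n(j).
\]
Here $\mathsf n_{j,s}$ is upper triangular with unit diagonal, and its norm is at most $\exp\big(2\int_j^{j+1}|\nabla F(\gamma(t))|\,\dd t\big)=\mathrm e^{o(j)}$. The conjugation multiplies its entry $(k,l)$, $k<l$, by $\mathrm e^{-(\lambda_k-\lambda_l)j+o(j)}$. The product of these matrices thus converges at the stated rate.\qed

\section{Statistics of the exponents at weak disorder}\label{s6}

This section proves Theorem \ref{t3}. For a random variable, $O(\epsilon^j)$ will mean a bound $C_p\epsilon^j$ on its $L^p$ norm for every finite $p$. Put
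\[
G_t=\nabla V(\gamma(t)),\qquad G^\circ_t=\nabla V(te_0),\qquad(\nabla V)_{ij}=\partial_jV_i .
\]
Since $T_t$ preserves $\PP$, the laws of $V(\gamma(t))$ and $G_t$ depend neither on $t$ nor on $\epsilon$.

By the maximal ergodic inequality, the variable $V^*=\sup_{t\ne0}t^{-1}\int_0^t|V(\gamma(s))|\,\dd s$ has all its moments bounded uniformly in $\epsilon$. The coordinate $\gamma_0$ satisfies $\gamma_0(t)/t\ge1-\epsilon V^*$ for all $t\neq0$. Therefore, for every $p$,
\begin{equation}\label{half}
\PP\big(F\in S\ \text{and}\ \gamma_0(t)\le0\ \text{for all}\ t\le0\big)=1-O(\epsilon^p).
\end{equation}
This proves the first assertion. It also says that the entire past lies, with high probability, in a half-space behind the particle.

Let $\GG$ be a centered Gaussian matrix, independent of $V$, with covariance
\[
C_{ij,kl}=\int_\R\EE\big[(G^\circ_t)_{ij}(G^\circ_0)_{kl}\big]\dd t .
\]
The next lemma replaces $G_t$ by white noise with this covariance. Its error is uniform in time.

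\begin{lemma}\label{avg}
Let $U$ range over a compact manifold. Let $Q(U,G)$ be a smooth vector field and $\psi(U,G)$ a smooth complex function, both linear in the matrix $G$. Suppose that $\dot U_t=\epsilon Q(U_t,G_t)$ on $[s-3,s]$, and that $U_{s-3}$ is a Borel function of $(J_t)_{t\le s-3}$. Then
\[
\EE\,\psi(U_s,G_s)=\frac\epsilon2\,\EE\big[D_U\psi(U_s,\GG)\,Q(U_s,\GG)\big]+O(\epsilon^2\|\psi\|_{C^2}).
\]
The constant depends only on the manifold, on a bound for $\|Q\|_{C^2}$, and on the law of $V$. The norms are taken over $|G|\le1$.
\end{lemma}

\begin{proof}
By stationarity one may take $s=3$. Normalize $\|\psi\|_{C^2}=1$, and embed the manifold in a Euclidean space. On $[0,3]$ one has $\sup|\gamma(t)-te_0|=O(\epsilon)$, and
\begin{align*}
G_t&=G_t^\circ+O(\epsilon),\\
G_3&=G_3^\circ+\epsilon\int_0^3H_t\,\dd t+O(\epsilon^2),\qquad H_t=\sum_lV_l(te_0)\,\partial_l\nabla V(3e_0),\\
U_3&=U_0+\epsilon\int_0^3Q(U_0,G_t^\circ)\,\dd t+O(\epsilon^2).
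\end{align*}
These estimates follow from Taylor's formula on the event $\sup|\gamma(t)-te_0|\le1$. The complementary event has probability $O(\epsilon^p)$ for all $p$, and it is negligible because every term has bounded moments.

The event that the backward trajectory stays in $\{x_0\le0\}$ is determined by the field in that half-space. On this event, so is $U_0$. By (\ref{half}), $U_0$ may be replaced, with negligible error, by a variable $U^\circ$ depending only on that part of the field. Thus
\[
\EE\psi(U_3,G_3)=\EE\psi(U^\circ,G_3^\circ)
+\epsilon\int_0^3\EE\big[\psi(U^\circ,H_t)+D_U\psi(U^\circ,G_3^\circ)Q(U^\circ,G_t^\circ)\big]\dd t+O(\epsilon^2).
\]
The first term vanishes, and so does the integrand for $t<2$. Indeed, these expressions are linear in derivatives of $V$ at $3e_0$, which are centered and independent of the other factors.

For $t>2$, the field near $te_0$ and $3e_0$ is jointly independent of $U^\circ$. Homogeneity gives
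\[
\EE H_t=-\EE\big[\operatorname{div}V(te_0)\,\nabla V(3e_0)\big]=0 .
\]
The symmetry $V(x)\mapsto-V(-x)$ shows that $\EE[G_t^\circ\otimes G_0^\circ]$ is even in $t$, and this correlation vanishes for $|t|>1$. Hence $\int_2^3\EE[G_3^\circ\otimes G_t^\circ]\,\dd t=C/2$. This proves the formula with $U^\circ$ on the right-hand side. Replacing it by $U_3$ costs $O(\epsilon^2)$.
\end{proof}

The covariance can be made explicit. With $R_{ik}(x)=\EE[V_i(x)V_k(0)]$, one has $C_{ij,kl}=-\int\partial_j\partial_lR_{ik}(te_0)\,\dd t$. This vanishes for $j=0$, so $\GG_{i0}=0$. For indices between $1$ and $n$, the tensor is $\mathrm O(n)$-invariant and symmetric in $j,l$. It is also traceless in $i,j$, because $\Tr\GG=\GG_{00}=0$. These properties and the normalization (\ref{const}) force
\begin{equation}\label{cov}
C_{ij,kl}=\frac{\sigma^2}n\big[(n+1)\delta_{ik}\delta_{jl}-\delta_{ij}\delta_{kl}-\delta_{il}\delta_{jk}\big],\qquad1\le i,j,k,l\le n .
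\end{equation}

A basis of $N(F)$ defines a complete flag in $\R^d$ which begins with the line $\R F(0)$. Transport it by $g(t)$, and let $\Pi_k(t)$, $0\le k\le n$, be the orthogonal projector on its subspace of dimension $k+1$. The logarithm of the volume on that subspace grows at the rate $\epsilon\Tr(\Pi_kG_t)$. Consequently
\begin{gather*}
\dot a_k=\epsilon\Tr\big((\Pi_k-\Pi_{k-1})G_t\big),\\
\dot\Pi_k=\epsilon Q(\Pi_k,G_t),\qquad Q(\Pi,G)=(I-\Pi)G\Pi+\Pi G^{\mathrm{tr}}(I-\Pi).
\end{gather*}
For a fixed flag beginning with $\R e_0$, compute in an adapted orthonormal basis. From (\ref{cov}) and $\GG_{i0}=0$,
\begin{align}
\EE\Tr\big(Q(\Pi_k,\GG)\GG\big)&=\sum_{j\le k<i}\EE\big[\GG_{ij}\GG_{ji}+\GG_{ij}^2\big]=\sigma^2k(n-k),\label{mean}\\
\EE\big[\Tr((\Pi_k-\Pi_{k-1})\GG)\,\Tr((\Pi_l-\Pi_{l-1})\GG)\big]&=C_{kk,ll}=\sigma^2\Gamma_{kl}.\label{var}
\end{align}
The right-hand sides do not depend on the flag; this is the isotropy property on which the solution in \cite{gamba} rests. The transported flag begins with the line through $e_0+\epsilon V(\gamma(t))$. So (\ref{mean}) and (\ref{var}) hold for it up to $O(\epsilon)$, uniformly in $t$.

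\paragraph*{Infinite times.}
Choose the initial flag as a Borel function of $(J_t)_{t\le0}$ which, almost surely on $S$, is the flag defined by the Oseledec directions in decreasing order of the exponents. On $S$ the process $(\Pi_k(t),G_t)$ is then stationary. Birkhoff's theorem gives
\[
\lambda_1+\dots+\lambda_k=\epsilon\,\EE\big[\Tr(\Pi_k(3)G_3)\bigm|S\big].
\]
By (\ref{half}) the conditioning can be removed at a cost $O(\epsilon^3)$. Lemma \ref{avg} with $\psi=\Tr(\Pi_kG)$, together with (\ref{mean}), yields
\[
\lambda_1+\dots+\lambda_k=\tfrac12\epsilon^2\sigma^2k(n-k)+O(\epsilon^3).
\]
Taking differences in $k$ proves (\ref{spec}).

\paragraph*{Finite times.}
Now use the initial basis of the statement. For $\xi$ in a bounded subset of $\R^n$, put $Z_t=\exp(\mathrm i\sum\xi_ka_k(t))$. Apply Lemma \ref{avg} to the pair formed by the flag and $Z$, with
\[
\psi=\mathrm iZ\sum_k\xi_k\Tr\big((\Pi_k-\Pi_{k-1})G\big),
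\]
so that $\dot Z=\epsilon\psi$. By (\ref{mean}) and (\ref{var}), for $t\ge3$,
\[
\frac{\dd}{\dd t}\EE Z_t=\epsilon^2\kappa(\xi)\,\EE Z_t+O(|\xi|\epsilon^3),\qquad
\kappa(\xi)=\sigma^2\Big(\mathrm i\sum_k\rho_k\xi_k-\tfrac12\sum_{k,l}\Gamma_{kl}\xi_k\xi_l\Big).
\]
Since $\operatorname{Re}\kappa\le0$ and $\EE Z_3=1+O(|\xi|\epsilon)$, integration gives
\[
\EE Z_t=\mathrm e^{\epsilon^2\kappa(\xi)t}+O\big(|\xi|\epsilon+|\xi|\epsilon^3t\big).
\]
Take $\xi=\eta/(\epsilon\sqrt t)$ with $\eta$ fixed. This stays bounded, and the error is $O(t^{-1/2}+\epsilon^2\sqrt t)$, which tends to zero. L\'evy's continuity theorem completes the proof.\qed

\section{Examples}\label{s7}

\paragraph*{The case of Gaussian fields.}
Let $V$ be a centered, homogeneous Gaussian field with values in $\Omega$. Assume that it has a spectral density matrix $\widehat R$ which satisfies, for some $c>0$ and $0<\beta<1$,
\begin{equation}\label{lower}
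\widehat R(k)\ge c\,\min(|k|^2,1)\,\mathrm e^{-|k|^\beta}\Big(I-\frac{k\otimes k}{|k|^2}\Big).
\end{equation}
Such a field is mixing under translations, and its local norms have all moments, so (H1) holds.

To check (H2), take $\beta<\beta'<1$ and a compactly supported Gevrey mollifier $\chi$ with $|\widehat\chi(k)|\le C\mathrm e^{-|k|^{\beta'}}$. If $h\in\Omega$ has compact support, its mollifications $h_\delta$ converge to $h$, and their supports shrink to that of $h$. The transform $\widehat h_\delta(k)=\widehat h(k)\widehat\chi(\delta k)$ is orthogonal to $k$, and
\[
\int\frac{|\widehat h_\delta(k)|^2\,\mathrm e^{|k|^\beta}}{\min(|k|^2,1)}\,\dd k<\infty .
\]
Hence $h_\delta$ lies in the Cameron--Martin space of $V$, and so $h_\delta\in\mathcal H$ \cite{bog}. Theorems \ref{t1} and \ref{t2} thus apply to $F=u+V$, with $\PP(S)>0$, for every constant $u\neq0$, however small it is compared with $V$.

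\paragraph*{The case of a perturbed laminar flow.}
Let $F^0$ be any field which satisfies (H1) and is independent of the preceding $V$. For instance, $F^0$ may be a periodic or quasi-periodic flow with a uniformly random phase. For every $\epsilon>0$ the field $F^0+\epsilon V$ satisfies (H1) and (H2), since $V$ is mixing and quasi-invariance passes to independent sums. The flow $F^0$ may be integrable, with a continuum of ergodic components drifting at different velocities. If its mean is nonzero, then after the perturbation the whole mean current is carried by one mixing component with one drift velocity.

\paragraph*{The case of finite range.}
Let $\chi$ be a smooth radial function supported in the ball of radius $1/2$, with $|\widehat\chi|\ge1$ on the unit ball. Let $\Psi$ be an antisymmetric matrix field whose entries above the diagonal are independent, centered, homogeneous Gaussian fields with spectral density
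\[
\sum_{j\ge0}\mathrm e^{-2^{j/2}}|\widehat\chi(2^{-j}k)|^2 .
\]
Then $V_i=\sum_j\partial_j\Psi_{ij}$ is smooth, divergence-free and isotropic, and has range at most $1$. It satisfies (\ref{lower}) for any $\beta\in(1/2,1)$. All three theorems apply to $e_0+\epsilon V$. For $d=3$ the exponents on the sea are $\lambda,0,-\lambda$, where $\lambda>0$ for every $\epsilon>0$, and
\[
\lambda=\epsilon^2\int_\R\EE\big[\partial_1V_1(te_0)\,\partial_1V_1(0)\big]\dd t+O(\epsilon^3).
\]
This is a rigorous form of the quasilinear law for the separation of magnetic field lines \cite{rr}.

\appendix

\section{Results from ergodic theory}

Let $T$ be an automorphism of a standard probability space. All statements hold modulo null sets. Call a $\sigma$-algebra $\mathcal A$ \emph{one-sided generating} if $T^{-1}\mathcal A\subset\mathcal A$ and the $T^j\mathcal A$, $j\in\mathbf Z$, generate the whole $\sigma$-algebra.

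The Pinsker algebra is the largest factor of zero entropy. It is the same for $T$ and $T^{-1}$, and it contains the invariant sets. It is trivial exactly when $T$ is a Kolmogorov automorphism, and $T$ is then mixing of all orders. If $T$ is the time-one map of a measurable flow, this mixing property extends to the flow by continuity in $L^2$. The following two facts belong to the Rokhlin--Sinai theory \cite[\S\S12--13]{rokhlin}.

\begin{itemize}
\item[(A1)] If $\mathcal A$ is one-sided generating, the Pinsker algebra is contained in $\bigcap_{j\ge0}T^{-j}\mathcal A$.
\item[(A2)] If an increasing sequence of factors generates the whole $\sigma$-algebra, and each factor has trivial Pinsker algebra, then so does $T$.
\end{itemize}

Now let $A(\omega)\in\mathrm{GL}(r,\R)$ be measurable, with $\log^+\|A^{\pm1}\|$ integrable. Oseledec's theorem gives an equivariant splitting of $\R^r$ into spaces on which the growth rates, for both directions of time, are the Lyapunov exponents \cite{arnold}. A measurable family $m(\omega)$ of probability measures on projective space is \emph{invariant} if $m(T\omega)=A(\omega)m(\omega)$.

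\begin{itemize}
\item[(A3)] An invariant family exists \cite[Sec.~1.5]{arnold}.
\item[(A4)] (Ledrappier \cite{led}; see also \cite{av10}.) Suppose that $A$ is measurable with respect to a one-sided generating $\sigma$-algebra $\mathcal A$, and that all its Lyapunov exponents coincide. Then every invariant family is $\mathcal A$-measurable.
\end{itemize}

\end{document}
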